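# A Logarithmic Critical Mass for Self-Financing Federated Learning with Independent Private Types

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients' utilities and costs are private, requiring a federated learning (FL) platform to pay for itself can destroy almost all social welfare. We determine how much the network must grow to recover it. Consider $n$ clients whose quasi-linear payoffs depend arbitrarily on who trains the model and who buys it, and are zero when they abstain. Payoff functions are private and are drawn independently from known, finitely supported priors. We prove that with $\lceil H_n\rceil+2<\ln n+4$ independent copies of each client, some Bayesian incentive compatible, interim individually rational and exactly budget-balanced mechanism attains at least the first-best welfare of the original $n$ clients. The leading term is optimal: with $\ln n-3\ln\ln n$ copies, there are markets in which every such mechanism attains a vanishing fraction. The guarantee also holds per client. If a payoff is a private multiple of a public model quality minus a private cost, all nonnegative, then $O(\delta^{-2}\log n)$ copies give a $1-\delta$ fraction of the original first-best welfare per client.

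## 1 Introduction

The value of a federated model depends on who trains it. Li, Luo, Luo and Huang [1] observed that these **network effects** need not be monotone. They proposed the model trading and sharing (MTS) framework, in which each client abstains, joins the training, or buys the model. Their goal is efficiency without subsidy, with payments from customers funding the rewards of participants.

Their prices are computed from the clients' utility function and costs, so the platform must know both. Without that knowledge, efficiency and budget balance conflict even for one participant and one customer [4]. In two-sided markets with additive values, the conflict costs at most half of the gains from trade [10, 11]. An FL model, however, is produced and consumed by many clients at once, and for such goods no constant fraction can be guaranteed [5, 6].

A platform that cannot pay for itself will try to grow. Whether this works is unclear. New participants may damage the model, scarce data owners may hold out, and most of the value may belong to rare customers.

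**Key Question.** *If a fully informed planner can reach a given welfare with $n$ clients, how many clients does a self-financing platform need when their payoffs are private?*

We show that the worst-case answer is $(1+o(1))\,n\ln n$.

Throughout, payoffs are quasi-linear, abstaining yields zero, and types are independent with known, finitely supported priors. Let $\mathrm{FB}$ be the first-best welfare of the original $n\ge2$ clients. Let $\mathrm{SB}(k)$ be the best welfare with $k$ independent copies of each client, subject to Bayesian incentive compatibility, interim individual rationality and exact budget balance. Write $H_n=\sum_{j\le n}1/j$. Our results are as follows.

- *Logarithmic growth suffices.* For arbitrary private payoff functions, $\mathrm{SB}(k)\ge \mathrm{FB}$ once $k\ge\lceil H_n\rceil+2$ (Theorem 1). The bound does not depend on the learning algorithm, the shape of the network effects, or the dimension and range of the types.
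- *Welfare per client is recovered.* If disjoint groups can train separate models without affecting each other, welfare $(k-\lceil H_n\rceil-2)\,\mathrm{FB}$ is attainable (Theorem 2). With one global model and payoffs of the form "private value times public quality minus private cost", all nonnegative, $\mathrm{SB}(k)\ge(k-O(\sqrt{k\log n}))\,\mathrm{FB}$ (Corollary 1).
- *The threshold is sharp.* For $k\le\ln n-3\ln\ln n$, the ratio $\mathrm{SB}(k)/\mathrm{FB}$ can vanish faster than any power of $n$. This happens under the error model of [1], with only one private number per client (Theorem 3).

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 develops the welfare guarantees, Section 5 shows that the threshold is sharp, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Works

Hu *et al.* [3] studied participation in FL as a game with network effects. Li *et al.* [1] added heterogeneous data and model purchases, and later added accuracy requirements [2]. In [1, 2] the platform knows the model utility and the cost of each class of clients. We keep their market and make these quantities private.

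Mailath and Postlewaite [5] and Norman [6] showed how private values obstruct the financing of public goods. Dobzinski *et al.* [7] and Fu *et al.* [8] obtained logarithmic bounds for cost recovery. Those bounds concern scalar values, known production costs and the social cost objective, and they give no multiplicative welfare guarantee. Our lower bound adapts their equal-revenue instance.

Comparing a mechanism in a larger market with an optimum in a smaller one goes back to Bulow and Klemperer [13]. For double auctions, Gresik and Satterthwaite [16] bounded the rate of convergence to efficiency. Babaioff *et al.* [14] and Cai *et al.* [15] bounded the number of recruits needed to match the first best under stochastic dominance. The mechanisms of [14, 15] are prior-independent and have dominant strategies, which we do not obtain. They concern identical items without externalities.

The closest work is by Bergemann, Cai, Wang, Wu and Xu [11]. Following [9, 10], they proved that the second best is at least half of the first best in multidimensional two-sided markets with additive values and downward-closed constraints. Within the duality framework of [12], they showed that a Markov chain stopped by an exponential clock recovers true types from virtual types, and that different agents' clocks may be coupled. **Lemmas 1 and 2 adapt this representation to our market, and the idea is theirs.** Their welfare bound then uses the facts that each trade involves two agents and can be dropped on its own. Both fail under network effects. Our contribution is a way to assemble complete $n$-client federations from logarithmically many copies (Lemmas 3 and 4), and the sharp threshold that results.

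## 3 System Model and Problem Formulation

### 3.1 Heterogeneous Clients

There are $n\ge2$ public *classes*, one for each original client. A class records observable features such as data size, and different classes may be identical. The market $\mathcal M_k$ has $k$ clients of each class, so it has $N=kn$ clients. The original market is $\mathcal M_1$.

Each client $a$ is assigned a strategy $s_a\in\{\mathsf A,\mathsf J,\mathsf B\}$: abstain, join the training and obtain the model, or buy the model. The *social state* $z=(\boldsymbol K,\boldsymbol B)$ lists the numbers $K_i$ of participants and $B_i$ of customers in each class $i$.

A client's private *type* is a real function $\theta(s,z)$ with $\theta(\mathsf A,z)=0$. If she pays $t$, her payoff is $\theta(s,z)-t$. Types are independent. In class $i$ they follow a known prior $f_i$ with finite support $\Theta_i$. Only finitely many pairs $(s,z)$ occur in $\mathcal M_k$, so we treat types as vectors.

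**Example 1 (Quality-Based Payoffs).** Let $Q(\boldsymbol K)\ge0$ be any public quality function with $Q(\boldsymbol 0)=0$. Each client has a private value $v\ge0$ and cost $c\ge0$, possibly correlated with each other, and
$$
\theta(\mathsf B,z)=vQ(\boldsymbol K),\qquad \theta(\mathsf J,z)=vQ(\boldsymbol K)-c. \tag{1}
$$
The model of [1] has $v=1$, known costs, and $Q=U(\epsilon)$ for a non-increasing utility $U$ of the generalization error
$$
\epsilon=\frac{d\gamma^2}{K^2}\sum_i\frac{K_i}{D_i}+\frac{K-1}{K}\sigma^2,\qquad K=\sum_iK_i. \tag{2}
$$
Here $D_i$ is the data size, $d$ the feature dimension, $\gamma^2$ the data variance and $\sigma^2$ the client variance.

### 3.2 Social Welfare

The largest welfare at a type profile, and its expectation, are
$$
W_k(\boldsymbol\theta)=\max_{\boldsymbol s}\sum_a\theta_a(s_a,z(\boldsymbol s)),\qquad \mathrm{FB}(k)=\mathbb E\,W_k(\boldsymbol\theta).
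$$
The function $W_k$ is convex. It is nonnegative because everyone can abstain. We write $\mathrm{FB}=\mathrm{FB}(1)$.

### 3.3 Self-Financing Mechanism Design Problem

A mechanism maps reported types to a lottery over strategy profiles and to payments $t_a$. A negative payment is a reward. When client $a$ reports $\theta$ and the others are truthful, let $x_a(\theta)$ be the distribution of $(s_a,z)$ and let $p_a(\theta)$ be her expected payment.

**Problem 1 (Self-Financing Mechanism Design).** *Maximize expected welfare in $\mathcal M_k$ subject to*
$$
\begin{aligned}
\langle\theta,x_a(\theta)\rangle-p_a(\theta)&\ge\langle\theta,x_a(\theta')\rangle-p_a(\theta') &&\text{for all }a,\theta,\theta', &&\text{(IC)}\\
\langle\theta,x_a(\theta)\rangle-p_a(\theta)&\ge0 &&\text{for all }a,\theta, &&\text{(IR)}\\
\textstyle\sum_a t_a&=0 &&\text{at every report profile.} &&\text{(BB)}
\end{aligned}
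$$

The optimal value is $\mathrm{SB}(k)$. We also consider a variant with *parallel federations*. There the platform may partition the clients into groups, and each client's payoff depends only on her strategy and her own group's social state. Its optimal value is $\mathrm{SB}^+(k)\ge\mathrm{SB}(k)$.

**Definition 1 (Critical Mass).** $k^*(n)$ is the least $k$ such that $\mathrm{SB}(k)\ge\mathrm{FB}$ in every market with $n$ classes.

From now on,
$$
\kappa=\lceil H_n\rceil+1 .
$$

## 4 Self-Financing Mechanism Design with Network Effects

We first express $\mathrm{SB}(k)$ as a welfare problem without incentive constraints. We then bound that problem by selecting suitable clients.

### 4.1 The Mechanism and Its Virtual Welfare

**Mechanism.** *Solve the linear program obtained from Problem 1 by replacing (BB) with $\Delta:=\sum_a\mathbb E\,p_a\ge0$. Use its allocation rule, and charge*
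$$
t_a=p_a(\theta_a)-\frac1{N-1}\sum_{a'\ne a}\big(p_{a'}(\theta_{a'})-\mathbb E\,p_{a'}\big)-\frac{\Delta}{N}.
$$

This is the standard redistribution of [19]. The payments sum to zero, and each interim payment falls by the constant $\Delta/N\ge0$. Hence the mechanism solves Problem 1, and it remains to bound its welfare.

A *rate matrix* has nonnegative off-diagonal entries and zero row sums. Distributions are row vectors.

**Lemma 1 (after [11, 12]).** *For each $k$ there are $\rho\in(0,1]$ and rate matrices $L_i$ on $\Theta_i$ such that $f_iL_i\le(1-\rho)f_i$ and*
$$
\mathrm{SB}(k)=\frac1\rho\,\mathbb E\,W_k(\psi(\boldsymbol\theta)). \tag{3}
$$
*Here $\psi$ replaces each class-$i$ type $\theta$ by the virtual type $\psi_i(\theta)=\theta-\sum_{\theta'}L_i(\theta,\theta')\theta'$. The same holds for $\mathrm{SB}^+(k)$, with its own $\rho$ and $L_i$, when $W_k$ also maximizes over partitions.*

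Virtual types vanish on $\mathsf A$. We may therefore bound (3) from below by inspecting the types, selecting some clients, and letting the others abstain. This selection is part of the analysis and need not be incentive compatible.

### 4.2 Selecting Clients

A *team* consists of one client from each class. We want teams whose virtual types behave, on average, like true types.

**Definition 2 (Unbiased Law).** A law on the type profiles of $\mathcal M_m$ is *unbiased* if a profile $\boldsymbol\theta$ with this law can be coupled with a profile $\boldsymbol\eta$ drawn from the prior of $\mathcal M_m$ so that $\mathbb E[\psi(\boldsymbol\theta)\mid\boldsymbol\eta]=\boldsymbol\eta$.

Products of unbiased laws are unbiased. By Jensen's inequality, every unbiased law satisfies
$$
\mathbb E\,W_m(\psi(\boldsymbol\theta))\ge\mathrm{FB}(m). \tag{4}
$$

We split the exponential clock at time $\ln n$. Define the stochastic matrices
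$$
R_i^{\rm lo}=\frac n{n-1}\int_0^{\ln n}e^{-t}e^{tL_i}\,dt,\qquad R_i^{\rm hi}=n\int_{\ln n}^\infty e^{-t}e^{tL_i}\,dt,
$$
and the distributions
$$
g_i^{\rm lo}=f_iR_i^{\rm lo},\qquad g_i^{\rm hi}=f_iR_i^{\rm hi},\qquad g_i=\Big(1-\frac1n\Big)g_i^{\rm lo}+\frac1n\,g_i^{\rm hi}.
$$

**Lemma 2 (after [11]).** *Let $S$ be any random set of classes with $\Pr(i\in S)=1/n$ for every $i$. Given $S$, draw a team's types independently, from $g_i^{\rm hi}$ for $i\in S$ and from $g_i^{\rm lo}$ otherwise. The resulting law is unbiased. In particular, $\bigotimes_i g_i$ is unbiased.*

The next lemma says how many clients are needed to produce these distributions exactly.

**Lemma 3 (Selection).** *Consider $b\ge1$ clients of class $i$. A randomized rule that sees only their types can do each of the following.*

1. *If $m\le\rho b$ is a positive integer, select an ordered list of $m$ distinct clients, each with marginal type law $g_i$.*
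2. *If $\rho b\le1$ and $0\le\nu\le\rho b\,g_i$, select at most one client, so that a client of type $\theta$ is selected with probability $\nu(\theta)$.*
3. *If $b=\kappa$, select one client with type law $g_i^{\rm lo}$.*

Part 1 yields a team whenever $\rho\ge1/k$. The difficulty is that we have no lower bound on $\rho$. The factor $1/\rho$ in (3) helps, since a team is needed only with probability $\rho$. But if every class had to succeed in part 2, a team would form with probability only $(\rho k)^n$.

We instead let *any one* class trigger the team, by producing a draw from $g_i^{\rm hi}$. The other classes complete it using part 3, which never fails.

**Lemma 4 (Triggered Team).** *Let $\ell\ge0$ be an integer with $\rho\ell\le1$. From $\ell+\kappa$ clients of each class, one can form a team with probability exactly $\rho\ell$ so that, given that it forms, its type law is unbiased.*

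This explains the logarithm. The $n$ classes share the triggering probability, so each may use only a $1/n$ tail of its clock. The rest of the clock has length $\ln n$, and covering it takes about $\ln n$ clients.

### 4.3 Social Welfare Guarantees

**Theorem 1.** *In every market of Section 3, $\mathrm{SB}(k)\ge\mathrm{FB}$ for all $k\ge\lceil H_n\rceil+2$.*

Theorem 1 compares total welfare. As the enlarged market has $k$ times as many clients, the more demanding benchmark is $k\cdot\mathrm{FB}$.

**Theorem 2.** *In every market of Section 3 and for every $k\ge1$,*
$$
\mathrm{SB}^+(k)\ge\big(k-\lceil H_n\rceil-2\big)\,\mathrm{FB}, \tag{5}
$$
$$
\mathrm{SB}(k)\ge\big(k-4\sqrt{\kappa k}\big)\min_{1\le m\le k}\frac{\mathrm{FB}(m)}m. \tag{6}
$$

Inequality (5) compares the platform with $k$ fully informed planners, each running one copy of the market. The platform falls short by fewer than $\ln n+4$ copies, however large $k$ is.

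With a single model, first-best welfare per client may rise and fall with market size. Inequality (6) nearly guarantees its lowest level among sizes $1,\dots,k$. For quality-based payoffs that level occurs at the original size, even when $Q$ is not monotone, because additional clients can buy the model without training it.

**Corollary 1.** *For payoffs of the form (1), if $0<\delta<1$ and $k\ge16\kappa/\delta^2$, then*
$$
\frac{\mathrm{SB}(k)}{kn}\ge(1-\delta)\,\frac{\mathrm{FB}}{n}.
$$

## 5 Worst-Case Evaluation

### 5.1 Private Utilities

In (2), take $\sigma^2=0$, $D_i=d\gamma^2$ and $U(\epsilon)=1/\epsilon$. This utility satisfies the curvature condition $(\epsilon-\sigma^2)U''+2U'\ge0$ of [1]. The model quality is then $Q=K$, the number of participants.

**Theorem 3.** *For all $n\ge2$ and $k\ge1$ there is a market of the form (1), with $Q=K$, a common known cost and i.i.d. private values, in which $\mathrm{FB}>0$ and*
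$$
\frac{\mathrm{SB}^+(k)}{\mathrm{FB}}\le441\,k^3e^{2k}\exp\Big(-\frac{n}{63\,k\,e^k}\Big). \tag{7}
$$
*Consequently, for all sufficiently large $n$,*
$$
\ln n-3\ln\ln n<k^*(n)<\ln n+4 .
$$

The transition is abrupt. For fixed $0<\delta<1$ and $k\le(1-\delta)\ln n$, the worst-case fraction of $\mathrm{FB}$ is at most $\exp(-n^{\delta-o(1)})$, even with parallel federations. For $k\ge\ln n+4$, all of $\mathrm{FB}$ is attainable with one model.

### 5.2 Public Utilities

For quality-based payoffs, the logarithm disappears if only the costs are private.

**Proposition 1.** *Suppose that payoffs have the form (1) and that $v$ is determined by the client's class. Then $\mathrm{SB}(k)\ge k\cdot\mathrm{FB}$ for every $k\ge2$.*

Thus, with the common public utility of [1], doubling the population compensates for private costs, even per client.

## 6 Conclusion

With independent private types, known finite priors and a zero payoff from abstaining, a self-financing FL platform needs $(1+o(1))\,n\ln n$ clients in the worst case to match a fully informed planner with $n$. The upper bound allows arbitrary network effects. The proofs of Theorems 1 and 2 also apply to any finite strategy set containing $\mathsf A$, so they cover verifiable choices of how much data to contribute.

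Our benchmark is the original market. We do not claim first-best efficiency in the enlarged one. The mechanism uses the priors, has report-dependent payments, and comes from a linear program that may be exponentially large. It remains open whether simple tariffs or dominant-strategy mechanisms reach the same threshold.

## Appendix: Proofs

### A.1 Proof of Lemma 1

The linear program of Section 4.1 is feasible and bounded. Attach nonnegative multipliers $\lambda_a(\theta,\theta')$ to (IC) for true type $\theta$ and report $\theta'\ne\theta$, $\mu_a(\theta)$ to (IR), and $\beta$ to the budget constraint.

By strong duality, $\mathrm{SB}(k)$ is the minimum over multipliers of the supremum of the Lagrangian. That supremum is convex in the multipliers and invariant under permutations of clients within a class. By averaging, we may choose a minimizer that depends only on the class.

Fix a class and omit its index. Payments are unrestricted, so their coefficients vanish:
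$$
\sum_{\theta'}\lambda(\theta,\theta')+\mu(\theta)=\beta f(\theta)+\sum_{\theta'}\lambda(\theta',\theta). \tag{8}
$$
Using (8), the coefficient of $x_a(\theta)$ is
$$
(1+\beta)f(\theta)\,\theta-\sum_{\theta'}\lambda(\theta',\theta)(\theta'-\theta).
$$
Set $\rho=1/(1+\beta)$. Let $L$ be the rate matrix with off-diagonal entries $L(\theta,\theta')=\rho\lambda(\theta',\theta)/f(\theta)$. The coefficient above equals $f(\theta)\psi(\theta)/\rho$, so maximizing separately at each type profile gives (3). Finally, (8) gives
$$
(fL)(\theta)=\rho\sum_{\theta'}\big(\lambda(\theta,\theta')-\lambda(\theta',\theta)\big)=\rho\big(\beta f(\theta)-\mu(\theta)\big)\le(1-\rho)f(\theta).
$$
The argument for parallel federations is identical. ∎

### A.2 Proof of Lemma 2

Draw $\boldsymbol\eta$ from the prior, independently of $S$. Given both, draw the $\theta_i$ independently, from row $\eta_i$ of $R_i^{\rm hi}$ if $i\in S$ and from row $\eta_i$ of $R_i^{\rm lo}$ otherwise. Then $\boldsymbol\theta$ has the stated law.

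Given $\boldsymbol\eta$ alone, the law of $\theta_i$ is row $\eta_i$ of
$$
\Big(1-\frac1n\Big)R_i^{\rm lo}+\frac1nR_i^{\rm hi}=\int_0^\infty e^{-t}e^{tL_i}\,dt=(I-L_i)^{-1}.
$$
The map $\psi_i$ is $I-L_i$ applied to the map $\theta\mapsto\theta$. Hence $\mathbb E[\psi_i(\theta_i)\mid\boldsymbol\eta]=\eta_i$. Taking the events $\{i\in S\}$ independent gives the law $\bigotimes_ig_i$. ∎

### A.3 Proof of Lemma 3

We omit the class index.

**Step 1: a feasibility criterion.** This is a form of Border's theorem [17, 18]. Let $1\le m\le b$. Suppose a measure $\nu\ge0$ satisfies
$$
m\,\nu(E)\le\mathbb E\min\{m,\mathrm{Bin}(b,f(E))\}\quad\text{for all }E\subseteq\Theta. \tag{9}
$$
We claim that some rule selects at most $m$ clients and has expected type counts $m\nu$.

The attainable count vectors form a compact, convex, downward-closed subset of $\mathbb R_+^\Theta$. If $m\nu$ lay outside it, a weight vector $w\ge0$ would strictly separate them. But selecting the $m$ clients of largest weight yields expected total weight
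$$
\int_0^\infty\mathbb E\min\{m,\mathrm{Bin}(b,f\{w>r\})\}\,dr\ \ge\ m\int_0^\infty\nu\{w>r\}\,dr=\langle w,m\nu\rangle .
$$
This proves the claim. If $\nu$ has mass one, exactly $m$ clients are selected almost surely. Ordering them uniformly at random gives each position the law $\nu$.

**Step 2: a bound on $g$.** Since $fL\le(1-\rho)f$ and $e^{tL}\ge0$, each coordinate of $e^{-(1-\rho)t}fe^{tL}$ is non-increasing in $t$. So for $q=f(E)$,
$$
(fe^{tL})(E)\le\min\{1,\,qe^{(1-\rho)t}\}. \tag{10}
$$
Substituting $u=e^{-t}$ gives
$$
g(E)\le G_\rho(q):=\int_0^1\min\{1,qu^{\rho-1}\}\,du .
$$
We have $G_1(q)=q$, and for $\rho<1$,
$$
\rho\,G_\rho(q)=q-(1-\rho)\,q^{1/(1-\rho)}. \tag{11}
$$
The integral shows that $G_\rho(q)$ is non-increasing in $\rho$. Formula (11) shows that $\rho G_\rho(q)$ is non-decreasing in $\rho$.

**Step 3: a binomial inequality.** For $X\sim\mathrm{Bin}(b,q)$ and $1\le m\le b$, we show that
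$$
m\,G_{m/b}(q)\le\mathbb E\min\{m,X\}. \tag{12}
$$
Equality holds if $m=b$. Otherwise put $r=b/(b-m)$ and $\varphi(q)=\mathbb E(X-m)^+$. Since $X\le b$ implies $X\ge r(X-m)$,
$$
q\varphi'(q)=bq\Pr\big(\mathrm{Bin}(b-1,q)\ge m\big)=\mathbb E[X\mathbf 1_{X>m}]\ge r\varphi(q).
$$
So $\varphi(q)q^{-r}$ is non-decreasing on $(0,1]$, and $\varphi(q)\le\varphi(1)q^r=(b-m)q^r$. Therefore
$$
\mathbb E\min\{m,X\}=bq-\varphi(q)\ge bq-(b-m)q^r,
$$
and the right side equals $mG_{m/b}(q)$ by (11).

**Step 4: parts 1 and 2.** If $m\le\rho b$, then $g(E)\le G_\rho(q)\le G_{m/b}(q)$. So (12) gives (9) for $\nu=g$.

If $\rho b\le1$ and $\nu\le\rho b\,g$, then $\nu(E)\le b\rho\,G_\rho(q)\le G_{1/b}(q)$. So (12) gives (9) with $m=1$.

**Step 5: part 3.** By (10),
$$
g^{\rm lo}(E)\le\Lambda(q):=\frac n{n-1}\int_{1/n}^1\min\{1,q/u\}\,du .
$$
By Step 1 it suffices to show that $\Lambda(q)\le1-(1-q)^\kappa$. For $q\ge1/n$,
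$$
1-\Lambda(q)=\frac n{n-1}\,(1-q+q\ln q)=\frac n{n-1}\sum_{j\ge2}\frac{(1-q)^j}{j(j-1)} .
$$
Keep only the terms with $2\le j\le n$. Their weights $\frac{n}{(n-1)j(j-1)}$ sum to one. Under these weights, the mean of $j$ is
$$
\frac n{n-1}H_{n-1}\le H_{n-1}+1\le\kappa .
$$
Jensen's inequality now gives $1-\Lambda(q)\ge(1-q)^\kappa$.

On $[0,1/n]$, the function $\Lambda$ is linear and $1-(1-q)^\kappa$ is concave. The inequality holds at both endpoints, so it holds between them. ∎

### A.4 Proof of Lemma 4

The case $\ell=0$ is trivial. Let $\ell\ge1$ and $\pi=\rho\ell$. In each class, make two independent selections.

- From the first $\ell$ clients, apply Lemma 3(2) with $\nu=(\pi/n)g_i^{\rm hi}\le\pi g_i$. Call the selected client, if there is one, the *trigger*.
- From the other $\kappa$ clients, use Lemma 3(3) to select a *reserve* with law $g_i^{\rm lo}$.

Let $S$ be the set of classes that have a trigger. Then $\Pr(i\in S)=\pi/n$, so $\Pr(S\ne\emptyset)\le\pi$. Form the team whenever $S\ne\emptyset$. When $S=\emptyset$, form it according to an independent coin, with bias chosen to make the total probability exactly $\pi$. The team uses the trigger in each class of $S$ and the reserve in every other class.

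Given $S$ and the coin, the members' types are independent, with laws $g_i^{\rm hi}$ on $S$ and $g_i^{\rm lo}$ elsewhere. Since $i\in S$ forces the team to form,
$$
\Pr(i\in S\mid\text{the team forms})=\frac{\pi/n}{\pi}=\frac1n .
$$
Lemma 2 applies. ∎

### A.5 Proof of Theorem 1

We have $k\ge\kappa+1$. Apply Lemma 4 with $\ell=1$, and let everyone outside the team abstain. By (4), $\mathbb E\,W_k(\psi(\boldsymbol\theta))\ge\rho\,\mathrm{FB}$. The result follows from (3). ∎

### A.6 Proof of Theorem 2

**Proof of (5).** Use Lemma 1 for parallel federations. We may assume $k>\kappa$. Put
$$
m=\lfloor\rho(k-\kappa)\rfloor,\qquad b=\lceil m/\rho\rceil,\qquad \ell=k-\kappa-b .
$$
Then $m\le\rho b$, $\ell\ge0$ and $\rho\ell\le\rho(k-\kappa)-m<1$.

If $m\ge1$, apply Lemma 3(1) independently to $b$ clients of each class, and group the selected clients by their position in the lists. This gives $m$ disjoint teams, each with law $\bigotimes_ig_i$. Apply Lemma 4 to the remaining $\ell+\kappa$ clients of each class.

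Let each team be its own federation. By Lemma 2, (3) and (4),
$$
\mathrm{SB}^+(k)\ge\frac{m+\rho\ell}\rho\,\mathrm{FB}\ge(b-1+\ell)\,\mathrm{FB}=(k-\kappa-1)\,\mathrm{FB}.
$$

**Proof of (6).** We may assume $k>16\kappa$. We will select a random number $T\le k$ of disjoint teams whose *joint* law, given $T$, is unbiased. By (3) and (4), with $\mathrm{FB}(0)=0$,
$$
\mathrm{SB}(k)\ge\frac{\mathbb E\,\mathrm{FB}(T)}\rho\ge\frac{\mathbb E\,T}\rho\,\min_{1\le m\le k}\frac{\mathrm{FB}(m)}m .
$$
It suffices to arrange that $\mathbb E\,T/\rho\ge k-4\sqrt{\kappa k}$. Let $\rho_0=\sqrt{\kappa/k}$.

*Case $\rho\le\rho_0$.* Put $b=\lceil1/\rho\rceil$ and write $k-\kappa=Mb+\ell$ with $0\le\ell<b$. Then $\rho\ell<1$. In each class, take $M$ disjoint blocks of size $b$ and apply Lemma 3(1) with $m=1$ to each block. This gives $M$ independent teams with law $\bigotimes_ig_i$. Apply Lemma 4 to the remaining clients.

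Given $T$, the joint law is a product of unbiased laws. Since $(1-\rho)b\le(1-\rho)(1+\rho)/\rho\le1/\rho$,
$$
\frac{\mathbb E\,T}\rho=\frac M\rho+\ell\ge(1-\rho)(k-\kappa)\ge k-2\sqrt{\kappa k}.
$$

*Case $\rho>\rho_0$.* Put $b=\lfloor1/\rho\rfloor$ and $M=\lfloor k/b\rfloor$. In each class, apply Lemma 3(2) with $\nu=\rho b\,g_i$ independently to $M$ disjoint blocks of size $b$. Let $Z_i$ count the blocks of class $i$ that select nobody. Set $T=M-\max_iZ_i$, and keep the first $T$ selected clients of each class.

Given which blocks succeed, the kept types are independent with laws $g_i$. Their joint law is therefore unbiased.

Each $Z_i$ is binomial with mean $\zeta=M(1-\rho b)$. Since $b\ge1/(2\rho)$ and $1-\rho b\le\rho$, we have $\zeta\le2k\rho^2$. For $0<r\le1$,
$$
\mathbb E\,e^{r(Z_i-\zeta)}\le e^{\zeta(e^r-1-r)}\le e^{\zeta r^2},
\qquad\text{so}\qquad
\mathbb E\max_i(Z_i-\zeta)\le\frac{\ln n}r+\zeta r .
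$$
With $r=\rho_0/\rho$ and $\ln n\le\kappa$, the last bound is at most $3\rho\sqrt{\kappa k}$. Also $M-\zeta=\rho Mb\ge\rho(k-b)$ and $b\le1/\rho_0\le\sqrt{\kappa k}$. Hence $\mathbb E\,T/\rho\ge k-4\sqrt{\kappa k}$. ∎

### A.7 Proof of Corollary 1

Split $\mathcal M_m$ into $m$ copies of $\mathcal M_1$ and take an optimal strategy profile in each. Keep the participants of a copy whose model has the highest quality, and let all other clients buy that model. No client receives a worse model or bears a new cost. So $\mathrm{FB}(m)\ge m\,\mathrm{FB}$. Now apply (6), noting that $4\sqrt{\kappa k}\le\delta k$. ∎

### A.8 Proof of Theorem 3

Let $h=\lceil e^{k+3}\rceil\le21e^k$. Values lie in $\{1,\dots,h\}$, with $\Pr(v\ge j)=1/j$. The common cost is $c=n(k+2)=N+2n$. Since $\mathbb E\,v=H_h\ge k+3$, letting everyone in $\mathcal M_1$ join gives
$$
\mathrm{FB}\ge n^2H_h-nc\ge n^2 .
$$

Fix any feasible mechanism on $\mathcal M_k$, allowing parallel federations. Let $K\le N$ be the total number of participants. Let $y_a\le K$ be the quality that client $a$ receives, with $y_a=0$ if she abstains.

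Write $Y(j)$ and $u(j)$ for her interim quality and payoff at value $j$. By (IC) and (IR), $u(j+1)\ge u(j)+Y(j)$ and $u(1)\ge0$. Therefore
$$
\mathbb E\,u\ge\sum_{j<h}\frac{Y(j)}{j+1},\qquad\text{while}\qquad \mathbb E[v_ay_a]=\sum_{j<h}\frac{Y(j)}{j+1}+Y(h).
$$
Subtracting gives
$$
\mathbb E\big[t_a+c\,\mathbf 1_{s_a=\mathsf J}\big]\le Y(h)=h\,\mathbb E\big[y_a\mathbf 1_{v_a=h}\big].
$$

Let $Z\sim\mathrm{Bin}(N,1/h)$ count the clients with value $h$. Summing over clients and using (BB) gives $c\,\mathbb E K\le\mathbb E[hZK]$. Hence
$$
n\,\mathbb E K\le\mathbb E\big[K(hZ-N-n)\big]\le hN^2\Pr(hZ>N+n).
$$
The Chernoff bound with relative deviation $1/k$ gives $\Pr(hZ>N+n)\le e^{-n/(3hk)}$. Expected welfare is at most $hN\,\mathbb E K$, so
$$
\mathrm{SB}^+(k)\le h^2k^3n^2\,e^{-n/(3hk)} .
$$
This implies (7).

If $k\le\ln n-3\ln\ln n$ and $n$ is large, the right side of (7) is at most $441n^2e^{-(\ln n)^2/63}<1$. This gives the lower bound on $k^*(n)$. The upper bound follows from Theorem 1 and $H_n\le1+\ln n$. ∎

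### A.9 Proof of Proposition 1

The virtual types of Lemma 1 have the form (1), with unchanged values $v_i$ and virtual costs
$$
\tilde c_i(c)=c+\sum_{c'\ne c}L_i(c,c')(c-c').
$$
Let $y_i$ be $1/k$ times the least virtual cost in class $i$, and let $c_i\sim f_i$. We first show that
$$
\mathbb E(r-y_i)^+\ge\mathbb E(r-c_i)^+\quad\text{for all real }r. \tag{13}
$$
For $r\le0$ the right side is zero. For $r>0$, consider a second-price procurement auction with reserve price $r$ among the $k$ clients of class $i$, with ties broken at random.

Let $x(c)$ and $u(c)\ge0$ be a bidder's interim winning probability and payoff. Truthfulness gives $(c-c')x(c)\le u(c')-u(c)$. Therefore
$$
\mathbb E[\tilde c_i\,x]\le\mathbb E[c\,x]+f_iL_iu\le\mathbb E[c\,x]+\mathbb E\,u .
$$
The right side is the bidder's expected reward. So a buyer with value $kr$ earns expected profit at most $k\,\mathbb E(r-y_i)^+$ in this auction.

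Let $c_{(1)}\le\dots\le c_{(k)}$ be the costs. If $c_{(1)}\le r$, the buyer's profit is
$$
(k-1)r+(r-c_{(2)})^+\ge\sum_j(r-c_{(j)})^+ .
$$
Otherwise both the profit and this sum are zero. Taking expectations proves (13).

For a set $S$ of classes, let $F(S)=Q(\mathbf 1_S)\sum_iv_i$, and define
$$
\Phi(\boldsymbol y)=\max_S\Big\{F(S)-\sum_{i\in S}y_i\Big\}.
$$
Then $\mathrm{FB}=\mathbb E\,\Phi(\boldsymbol c)$. In $\mathcal M_k$, let the client of least virtual cost in each class of $S$ join, and let everyone else buy. This shows that $W_k(\psi(\boldsymbol\theta))\ge k\,\Phi(\boldsymbol y)$.

As a function of one coordinate, $\Phi$ has the form $\alpha+(r-y_i)^+$. By independence and (13), replacing the coordinates one at a time gives $\mathbb E\,\Phi(\boldsymbol y)\ge\mathbb E\,\Phi(\boldsymbol c)$. Since $\rho\le1$, the result follows from (3). ∎
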